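\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Identifiability and inference for partially observed multitype branching processes with arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A branching process with $d$ types and immigration is surveyed through counts in which individuals may be missed, types may be pooled and some types may never be seen. The offspring, immigration, initial and observation distributions are unknown, and no parametric form is assumed. We first prove that $2d+1$ generations always determine the law of the whole observed process, and that $2d$ generations do not. We next prove that, among models with an invertible mean matrix, the observation noise can be removed: the counts identify the detection probabilities and the joint law of the true numbers of individuals having each nonzero detection probability. If these probabilities are distinct and nonzero, and no linear combination of the types is constant, one pooled count per generation identifies the entire model. For pooled and unobserved types, we describe all the equivalent models of minimal dimension, under two rank conditions and exponential moments. Finally, from $K$ independent short series, we obtain consistent nonparametric estimators, together with explicit estimators of detection probabilities, abundances and growth rate that are asymptotically Gaussian at rate $\sqrt K$.
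\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 62M05, 60J80; secondary 62G05, 62P12, 93B15.

\noindent\emph{Keywords.} Identifiability, incomplete data, multitype branching processes, imperfect detection, ecology.

\section{Introduction}\label{sect:intro}

Field surveys of stage-structured populations rarely record what the population models describe. Individuals are missed, stages that look alike are counted together, and stages such as buried seeds are not seen at all. Surveys are also short, with many sites followed over a few years. Two questions therefore come before the choice of an estimator. For how many generations must the survey be run? Which mechanisms can then be recovered?

\citet{LDG} answered both questions for a branching model of annual plants with a seed bank. For Poisson offspring, immigration and initial distributions, they computed the filter in closed form. They listed the combinations of parameters identified by generations $0,\dots,n$, and found that the list stops growing at $n=3$. Their argument rests on the closed form, and other distributions were examined by simulation. We take up the two questions for any finite number of types and for distributions that belong to no parametric family.

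Inference for completely observed branching processes is well developed \citep{Guttorp,MT}. For incomplete counts, the work known to us concerns specific parametric models. It includes seed bank models \citep{Pluntz}, $N$-mixture models for imperfect detection \citep{Royle,DM}, whose dependence on distributional assumptions is disputed \citep{Barker}, and under-reported integer autoregressions \citep{FF,Bracher}. Recently, \citet{BMW} showed that total counts identify a Poisson model with juveniles and adults, and met an obstruction when only adults are counted.

A general theory exists for hidden Markov chains with finitely many states. The problem goes back to \citet{BK}. \citet{Gilbert} showed that a number of observations linear in the number of states determines the law of the process. The parameters are nonparametrically identifiable when the transition matrix is ergodic and invertible and the emission laws are linearly independent \citep{GCR}, or merely distinct \citep{AHL}. These proofs use linear algebra in a space whose dimension is the number of hidden states, which is infinite for a branching process. \citet{GLL} allow a general state space, but need additive noise independent of the state, which excludes imperfect detection.

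We show that, for branching processes, the number of \emph{types} plays the part of the number of states, and the \emph{mean matrix} plays the part of the transition matrix. The joint generating function of the counts is computed by a nonlinear recursion in dimension $d$. Recursions of this kind are classical, and \citet{WSS} use them to evaluate likelihoods. We read the recursion as a control system whose inputs are the arguments of the generating function. Three ideas are borrowed from control theory: the stabilization of the dimension of reachable sets, the vector fields attached to an invertible discrete-time system, and the uniqueness of minimal realizations \citep{Sussmann,Sontag,JS}. The last one was applied to the identifiability of differential equations by \citet{VGR}. We prove directly what we need, since our system starts from a boundary point at which it need not be differentiable.

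Section \ref{sect:mod} sets out the model. Section \ref{sect:horizon} gives the exact number of generations after which nothing more can be identified, with no assumption on the distributions (Theorem \ref{theo:horizon}). Section \ref{sect:detect} shows that the observation noise can be removed (Theorem \ref{theo:noise}) and determines the censuses that identify the entire model (Corollary \ref{cor:full}). The ambiguity left by pooled and unobserved types is described in Section \ref{sect:hidden} (Theorem \ref{theo:class}). Estimators are constructed in Section \ref{sect:inference}. The longer proofs are collected in the Appendix.

\section{Model and preliminary results}\label{sect:mod}

\subsection{Dynamics and observations}\label{sub:dyn}

Products, logarithms and exponentials of vectors are taken coordinatewise. We write $x^\kappa=\prod_jx_j^{\kappa_j}$, and $\one$ for a vector of ones. Distributions on $\N^l$ are identified with their generating functions.

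Let $X_i\in\N^d$ be the numbers of individuals of each type in generation $i\ge0$. The vector $X_0$ has generating function $\nu$. Each individual of type $j$ is replaced in the next generation by a vector of children with generating function $f_j$, a survivor being counted as its own child. A vector of immigrants with generating function $g$ is then added. Each individual of type $j$ also leaves a \emph{record} in $\N^p$, with generating function $c_j$. All these variables are independent. Only the sum $Y_i\in\N^p$ of the records of generation $i$ is observed. A \emph{model} is a quadruple
\[
\theta=(\nu,f,g,c),\qquad f=(f_1,\dots,f_d),\quad c=(c_1,\dots,c_d).
\]

The main example is the \emph{census}. An individual of type $j$ is counted in category $l$ with probability $C_{jl}$ and is missed with probability $1-\sum_lC_{jl}$, so that
\begin{equation}\label{def:census}
c_j(z)=1-\sum_{l=1}^pC_{jl}(1-z_l).
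\end{equation}
The row $C_j$ of the matrix $C$ is the \emph{profile} of type $j$. For $p=1$ it is a detection probability. Types with profile $0$ are \emph{unobserved}. The census is \emph{exact} if all entries of $C$ are $0$ or $1$. Then $Y_i=C^\top X_i$ and $c(zz')=c(z)c(z')$.

The model of \citet{LDG} can be written as an exact census with $d=4$ and $p=3$. Three types are the plants of year $i$, classified by the last stage that they reach. The fourth type, which is unobserved, consists of the seeds in the bank at the start of year $i+1$.

\subsection{Notations and assumptions}

We write $Y_{i:n}=(Y_i,\dots,Y_n)$. A second model $\tilde\theta$ has the same $p$ and has $\tilde d$ types, and all objects attached to it carry a tilde. Two models \emph{agree up to $n$} if they give the same law to $Y_{0:n}$. They are \emph{equivalent} if they agree up to every $n$. The following assumptions are used only where they are quoted.

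\begin{assumption}\label{A:mean}
The offspring and immigration distributions have finite means, and the mean matrix $M=Df(\one)$ is invertible.
\end{assumption}

\begin{assumption}\label{A:span}
The states that $(X_i)_{i\ge0}$ visits with positive probability do not all lie in one affine hyperplane of $\R^d$.
\end{assumption}

\begin{assumption}\label{A:exp}
The series $\nu$, $f$ and $g$ converge in a neighbourhood of $\one$.
\end{assumption}

Here $M_{jj'}$ is the mean number of children of type $j'$ of a parent of type $j$. Assumption (A\ref{A:span}) says that no nontrivial linear combination of the types equals the same constant in all generations. We never assume stationarity, irreducibility or subcriticality.

\subsection{Preliminary results}

We shall use the following properties of a generating function of $l$ variables. It is positive and continuous on $(0,1]^l$ and analytic on $(0,1)^l$, so it is determined by its values on any nonempty open subset of the cube. Its derivative in one variable is continuous wherever that variable is less than $1$, even if other variables equal $1$. If the means are finite, it is $C^1$ on the closed cube.

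A \emph{word} of length $k$ is a sequence $\bz=(z_0,\dots,z_{k-1})$ of letters $z_i\in(0,1]^p$. Set $U_k=(0,1)^{pk}$. Starting from $x(\emptyset)=\one$ and $h(\emptyset)=1$, define
\begin{equation}\label{def:xh}
x(z,\bz)=c(z)\,f(x(\bz)),\qquad h(z,\bz)=g(x(\bz))\,h(\bz).
\end{equation}
On words of a given length, $h$ and the coordinates of $x$ are generating functions. They do not change when the letter $\one$ is appended at the end of the word.

\begin{lemma}\label{lem:pgf}
For every word $\bz$ of length $k$ and every $i\ge0$,
\begin{equation}\label{eq:cond}
\E\Bigl(\prod_{l=0}^{k-1}z_l^{Y_{i+l}}\Bigm|X_{0:i},Y_{0:i-1}\Bigr)=x(\bz)^{X_i}\,h(\bz).
\end{equation}
In particular, the generating function of $Y_{0:k-1}$ is $\Phi(\bz)=\nu(x(\bz))\,h(\bz)$.
\end{lemma}

\begin{proof}
Given $(X_{0:i},Y_{0:i-1})$, the variable $z^{Y_i}x^{X_{i+1}}$ has expectation $(c(z)f(x))^{X_i}g(x)$. Induction on $k$ gives \eqref{eq:cond}.
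\end{proof}

The next lemma produces equivalent models.

\begin{lemma}\label{lem:gauge}
Suppose that a map $\phi$ and a positive function $\lambda$ satisfy $\phi(\one)=\one$, $\lambda(\one)=1$ and, for all $(x,z)\in(0,1]^{d+p}$ close to $\one$,
\begin{gather}
\phi(c(z)x)=\tilde c(z)\phi(x),\qquad \lambda(c(z)x)=\lambda(x),\label{eq:equiv}\\
\tilde f\circ\phi=\phi\circ f,\qquad \tilde g\circ\phi=g\,\frac{\lambda\circ f}{\lambda},\qquad \tilde\nu\circ\phi=\frac\nu\lambda.\label{eq:conj}
\end{gather}
Then $\theta$ and $\tilde\theta$ are equivalent.
\end{lemma}

\begin{proof}
By induction on the length, all words close to $\one$ satisfy
\begin{equation}\label{eq:star}
\tilde x(\bz)=\phi(x(\bz)),\qquad \tilde h(\bz)=\lambda(x(\bz))\,h(\bz).
\end{equation}
Hence $\tilde\Phi=\Phi$ on a nonempty open subset of each $U_k$.
\end{proof}

For instance, let $\lambda$ and the coordinates of $\phi$ be generating functions that satisfy \eqref{eq:equiv} with $\tilde c=c$. Then, for any $\nu^0,f^0,g^0$, the two models
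\begin{equation}\label{eq:pair}
\theta=\bigl(\lambda\cdot(\nu^0\circ\phi),\ f^0\circ\phi,\ \lambda\cdot(g^0\circ\phi),\ c\bigr),\qquad
\tilde\theta=\bigl(\nu^0,\ \phi\circ f^0,\ g^0\cdot(\lambda\circ f^0),\ c\bigr)
\end{equation}
are equivalent.

\section{Identifiability and the number of generations}\label{sect:horizon}

The observed process is not Markov in general, the hidden chain has infinitely many states, and the parameter has infinite dimension. One might therefore expect each new generation to identify something new. This is not so. Let $r$ be the maximal rank of the Jacobian matrix of $c$ on $(0,1)^p$. For a census, $r$ is the rank of $C$.

\begin{theorem}\label{theo:horizon}
Let $\theta$ and $\tilde\theta$ be arbitrary models with $d$ and $\tilde d$ types. If they agree up to
\[
n=d+\tilde d+1-r,
\]
then they are equivalent. In particular, among models with at most $d$ types, the law of $(Y_0,\dots,Y_{2d})$ determines the law of $(Y_i)_{i\ge0}$.
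\end{theorem}

See Appendix \ref{app:horizon} for the proof. The theorem applies to every submodel, parametric or not: a quantity that is not identifiable at $n=2d$ is not identifiable at any $n$. The bound is attained for all values of $d$ and $r\ge1$.

\begin{proposition}\label{prop:sharp}
{\bf(i)} For $1\le r\le d$, there are two models with $d$ types and the same exact census of rank $r$ that agree up to $2d-r$ and are not equivalent.

{\bf(ii)} For every $d$, there are two census models with $d$ types, $p=1$ and independent Poisson initial counts of positive mean, that agree up to $2d-1$, although one is supercritical without immigration and the other is subcritical.
\end{proposition}

\begin{proof}
In both parts, an individual of type $j<d$ becomes one individual of type $j+1$. Children of type $d$ parents, and immigrants, are of type $1$.

(i) Let $X_0=0$, let one immigrant arrive in each generation, and count the last $r$ types separately. The first children of a type $d$ parent are born in generation $d+1$, and they are first counted in generation $2d+1-r$. Give type $d$ no child in one model and two children in the other.

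(ii) Only type $d$ is counted. Fix $\pi\in(0,1)$ and a generating function $F$ with $\pi F'(1)<1<F'(1)$, and set $\chi(z)=1-\pi+\pi z$. In the first model the initial means are $1$, the detection probability is $\pi$, type $d$ has offspring distribution $F$, and there is no immigration. In the second the initial means are $\pi$, the detection probability is $1$, type $d$ has offspring distribution $F\circ\chi$, and the immigration distribution is $\exp\{(1-\pi)(F\circ\chi-1)\}$. In both models the pairs $(Y_i,Y_{i+d})$, $0\le i<d$, are independent, with generating function $\exp\{\chi(z)F(\chi(z'))-1\}$.
\end{proof}

By (ii), a survey that is one generation too short may be unable to tell a self-sustaining population from one maintained by immigration, whatever the number of sites.

\begin{remark}
Theorem \ref{theo:horizon} also holds when the record of an individual depends on its offspring, as for counts of births or removals. If $f_j(z,x)$ is their joint generating function, replace $c(z)f(x)$ by $f(z,x)$ in \eqref{def:xh} and put $c(z)=f(z,\one)$. The proof is unchanged.
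\end{remark}

\section{Identifiability under imperfect detection}\label{sect:detect}

\subsection{Removing the observation noise}

Given the whole population process, the $Y_i$ are independent, and $Y_i$ has generating function
\[
Q_i:\ z\mapsto c(z)^{X_i}.
\]
Thus $Q_i$ is what one would learn by repeating the survey of generation $i$ infinitely often. The process $(Q_i)$ takes its values in a countable set of functions. Our second theorem says that, for identifiability, a single visit per generation is as good as infinitely many.

\begin{theorem}\label{theo:noise}
Let $\theta$ and $\tilde\theta$ satisfy (A\ref{A:mean}), with any numbers of types and any record distributions. They are equivalent if and only if the processes $(Q_i)_{i\ge0}$ and $(\tilde Q_i)_{i\ge0}$ have the same law.
\end{theorem}

See Appendix \ref{app:noise} for the proof. With one ancestor, one child per individual and no immigration, $(X_i)$ is a Markov chain on $d$ states with transition matrix $M$. In that case Theorems \ref{theo:horizon} and \ref{theo:noise} give, for count data, the identifiability of chains with invertible transition matrix and distinct emission laws, as in \citet{AHL}.

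\subsection{The case of a census}

For a nonzero vector $\pi\in[0,1]^p$, let $N_i(\pi)=\sum_{j:\,C_j=\pi}X_{ij}$ be the true number of individuals of generation $i$ with profile $\pi$.

\begin{corollary}\label{cor:full}
Let $\theta$ and $\tilde\theta$ be census models that satisfy (A\ref{A:mean}).

{\bf(i)} They agree up to $d+\tilde d$ if and only if the families $(N_i(\pi))_{i\ge0,\pi\ne0}$ and $(\tilde N_i(\pi))_{i\ge0,\pi\ne0}$ have the same law.

{\bf(ii)} Assume that $\theta$ satisfies (A\ref{A:span}) and has distinct nonzero profiles. Assume that $\tilde\theta$ has these properties too, or that $\tilde d\le d$. If the models agree up to $d+\tilde d$, then $\tilde d=d$ and, after relabelling the types,
\[
\tilde C=C,\qquad\tilde\nu=\nu,\qquad\tilde f=f,\qquad\tilde g=g.
\]

{\bf(iii)} If a census matrix $C$ has a zero row or two equal rows, there are two equivalent models with this matrix that satisfy (A\ref{A:mean}) and (A\ref{A:span}) and do not coincide after any relabelling.
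\end{corollary}

\begin{proof}
(i) By \eqref{def:census}, $Q_i(z)=\prod_{\pi\ne0}(1-\pi\cdot(\one-z))^{N_i(\pi)}$. The affine factors are irreducible polynomials, and no two are proportional since they all equal $1$ at $\one$. By unique factorization, $Q_i$ and $N_i(\cdot)$ determine each other, in a way that does not depend on the model. Apply Theorems \ref{theo:horizon} and \ref{theo:noise}.

(ii) Under (A\ref{A:span}) every type occurs with positive probability. By (i), each of the $d$ profiles of $\theta$ is a profile of $\tilde\theta$. Either hypothesis on $\tilde\theta$ then gives $\tilde d=d$ and, after relabelling, $\tilde C=C$. By (i) again, $(X_i)$ and $(\tilde X_i)$ have the same law. Hence $\tilde\nu=\nu$, and $\log g+\kappa\cdot\log f=\log\tilde g+\kappa\cdot\log\tilde f$ for every state $\kappa$ visited with positive probability. By (A\ref{A:span}), $\tilde f=f$ and $\tilde g=g$.

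(iii) Use \eqref{eq:pair} with $\lambda=g^0=1$, $f^0(x)=x$, and $\nu^0$ a product of Poisson distributions of mean $1$. Take $\phi_j(x)=(1+x_j)/2$ if $C_j=0$, or $\phi_j(x)=(x_j+x_{j'})/2$ if $C_j=C_{j'}$, for one such $j$, and leave the other coordinates unchanged. Both assumptions hold, $\E\tilde X_0=\one$ and $\E X_{0j}=1/2$.
\end{proof}

For $p=1$, part (ii) says that a single total count per generation, with no information on the stage of the individuals counted, identifies $d+2$ arbitrary distributions on $\N^d$ and $d$ detection probabilities. It is enough that the stages be detected with different positive probabilities.

\begin{remark}
Invertibility is required of both models in (i), and this cannot be avoided. Any census becomes exact if the record of an individual is made part of its type, and the resulting mean matrix has repeated rows. The example of \citet{Bracher}, in which a reporting probability cannot be estimated, is of this kind. For the buried seeds and rosettes of \citet{LDG}, $\det M$ is a positive multiple of $ab'-a'b$ in their notation. Its vanishing is precisely the exceptional case of their Theorem 4.2.
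\end{remark}

\section{Study of pooled and unobserved types}\label{sect:hidden}

Under (A\ref{A:mean}), Corollary \ref{cor:full}(i) reduces any census to the exact census of the totals $N_i(\pi)$. We now study exact censuses, for which (A\ref{A:mean}) is no longer needed. Call such a model \emph{minimal with indices $(k,m)$} if it satisfies (A\ref{A:exp}) and the two conditions below.
\begin{itemize}
\item[(a)] The vectors $\E(X_i\mid Y_{0:i}=y)$, for $i\le k$ and $y$ of positive probability, do not all lie in one affine hyperplane.
\item[(b)] The matrix $(C,MC,\dots,M^mC)$ has rank $d$.
\end{itemize}
Condition (a) says that the prediction of every linear combination of the types varies with the data or with time. Condition (b) says that every change in the composition of the population affects some expected count.

\begin{theorem}\label{theo:class}
Let $\theta$ be minimal with indices $(k,m)$. Let $\tilde\theta$ be an exact census model that satisfies (A\ref{A:exp}) and has $\tilde d\le d$ types. The following statements are equivalent:
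\begin{enumerate}
\item the models agree up to $n=k+m+1$;
\item the models are equivalent;
\item $\tilde d=d$, and there are an analytic local diffeomorphism $\phi$ fixing $\one$ and an analytic function $\lambda$ with $\lambda(\one)=1$ such that \eqref{eq:equiv} and \eqref{eq:conj} hold near $\one$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:class}
Assume that these statements hold.

{\bf(i)} The matrices $M$ and $\tilde M$ are similar. In particular the growth rate, which is the spectral radius of $M$, is identified.

{\bf(ii)} Suppose that both models count the first $p$ types separately and leave the others unobserved. Write $x=(s,w)$ accordingly. Then, for some analytic maps $L$ and $\psi$,
\begin{equation}\label{eq:three}
\phi(s,w)=\bigl(sL(w),\psi(w)\bigr),\qquad\lambda=\lambda(w).
\end{equation}

{\bf(iii)} Suppose that neither model has an unobserved type, and that $Y_i=0$ with positive probability for some $i$. Suppose that the vectors $\E(X_i\mid Y_{0:i}=y)$, over all histories $y$ that end with a total count of one, span $\R^d$. Then $\lambda=1$ and $\phi$ is linear.
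\end{corollary}

Both results are proved in Appendix \ref{app:class}. In the setting of (iii), pooling leaves only finitely many parameters undetermined. Unobserved types leave three unknown maps, and by \eqref{eq:pair} every choice of generating functions for them does occur. Each has a biological meaning. The map $\psi$ replaces an unobserved individual by a random group of unobserved individuals, which moves the point of the life cycle at which the hidden stage is defined. The map $L$ gives unobserved companions to each observed individual. The function $\lambda$ lets some immigrants arrive one generation earlier, as unobserved parents.

\begin{remark}
In the Poisson model of \citet{LDG}, written as in Section \ref{sub:dyn}, the conditional mean of the seed bank is deterministic for $i=0$ and depends on the initial number of mature plants for $i=1$ (their Proposition 4.1). Buried seeds germinate with positive probability. The model is therefore minimal with indices $(1,1)$. Theorem \ref{theo:class} explains their value $n=3$, and shows that it holds against every exact census model with four types that satisfies (A\ref{A:exp}).
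\end{remark}

\begin{remark}
Unlike the growth rate, the survival rate within a hidden stage is not identified without further structure. Take $d=2$, $\lambda=1$ and $\phi(s,w)=(sw,w)$ in \eqref{eq:pair}, and let $M^0=Df^0(\one)$. Then $\tilde M_{22}=M^0_{22}$, whereas $M_{22}=M^0_{21}+M^0_{22}$.
\end{remark}

\section{Nonparametric inference}\label{sect:inference}

The data are $K$ independent copies of $Y_{0:2d}$, where $d$ is known and $K\to\infty$.

\subsection{Consistent estimation}

For $R=1,2,\dots$, let $\Theta_R$ be one of the following sets of models with $d$ types:
\begin{itemize}
\item[(I)] all models in which the means of $\nu,f,g,c$ are at most $R$;
\item[(II)] all census models in which the second moments of $\nu,f,g$ are at most $R$ and $|\det M|\ge1/R$.
\end{itemize}
Let $P_\theta$ be the probability mass function of $Y_{0:2d}$ and $\hat P_K$ its empirical version. Take the smallest $R$ for which some $\theta\in\Theta_R$ satisfies $\|P_\theta-\hat P_K\|_2\le K^{-1/3}$, and let $\hat\theta_K$ be such a $\theta$ (any model if there is none). This use of increasing compact sets is classical; see \citet{LS}.

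\begin{theorem}\label{theo:consistent}
Assume that the true model $\theta_0$ belongs to $\bigcup_R\Theta_R$. Almost surely, for every $n$, the law of $Y_{0:n}$ under $\hat\theta_K$ converges in total variation to its law under $\theta_0$. In case (II), assume also that $\theta_0$ satisfies (A\ref{A:span}) and has distinct nonzero profiles. Then, almost surely and up to relabelling, $\hat C$ converges to the true census matrix, and $\hat\nu,\hat f_j,\hat g$ converge in total variation to the true distributions.
\end{theorem}

\subsection{Explicit estimators}

Consider a census with $p=1$. Let $\pi_1<\dots<\pi_q$ be the distinct nonzero detection probabilities, with $q$ known. Unobserved types are allowed. Let $e_l\in\{0,1\}^d$ be the indicator of the types detected with probability $\pi_l$, and set
\[
\Gamma_0=\Cov(Y_{0:d-1},Y_{d:2d-1}),\quad\Gamma_1=\Cov(Y_{0:d-1},Y_{d+1:2d}),\quad J=\Cov(Y_{0:d-1},X_d).
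\]

\begin{assumption}\label{A:cov}
The distributions $\nu,f,g$ have moments of order $2q+4$, and $\Gamma_1$ is invertible.
\end{assumption}

For $\bu,\bw\in(0,1]^d$ and $i=0,1$, define
\[
V(z,\bw)=\nabla_\bu\log\Phi(\bu,z,\bw)\big|_{\bu=\one},\qquad
\ell_i(z,\bw)=\log\E\bigl(z^{Y_i}\bw^{Y_{i+1:i+d}}\bigr).
\]
In the next statement these functions stand for their Taylor polynomials of order $q+1$ at $\one$. The coefficients are polynomials in the moments of $Y_{0:2d}$ of order at most $q+2$. The sign $\equiv$ denotes equality modulo $\zeta^{q+1}$.

\begin{proposition}\label{prop:formula}
Assume (A\ref{A:cov}). Then $J$, $M$ and $\Gamma_0$ are invertible, and $\Gamma_1\Gamma_0^{-1}=JMJ^{-1}$. There is a unique vector $\bw(\zeta)$ of polynomials of degree at most $q$ with $\bw(0)=\one$ and $V(1-\zeta,\bw(\zeta))\equiv V(\one)$. It satisfies
\begin{align}
\partial_zV(1-\zeta,\bw(\zeta))&\equiv\sum_{l=1}^q\frac{\pi_l}{1-\pi_l\zeta}\,Je_l,\label{eq:poles}\\
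\partial_z\ell_i(1-\zeta,\bw(\zeta))&\equiv\sum_{l=1}^q\frac{\pi_l}{1-\pi_l\zeta}\,\E N_i(\pi_l).\label{eq:abund}
\end{align}
\end{proposition}

These identities are solved by Prony's method. Let $\xi_k$ be the coefficient of $\zeta^k$ on the left of \eqref{eq:poles}, and set $\Xi_0=(\xi_0,\dots,\xi_{q-1})$ and $\Xi_1=(\xi_1,\dots,\xi_q)$. With $B=(Je_1,\dots,Je_q)$ and $\Pi=(\pi_l^k)_{1\le l,k\le q}$, we have $\Xi_0=B\Pi$ and $\Xi_1=B\operatorname{diag}(\pi)\Pi$. Since $B$ has rank $q$ and $\Pi$ is invertible,
\begin{equation}\label{eq:prony}
(\Xi_0^\top\Xi_0)^{-1}\Xi_0^\top\Xi_1=\Pi^{-1}\operatorname{diag}(\pi)\,\Pi.
\end{equation}
The detection probabilities are the eigenvalues of this matrix. The first $q$ coefficients of \eqref{eq:abund} then form an invertible linear system for the mean abundances $\E N_i(\pi_l)$. If $q=d$, number the types by increasing detection probability. Then
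\begin{equation}\label{eq:Mu}
J=\Xi_0\Pi^{-1},\qquad M=J^{-1}\Gamma_1\Gamma_0^{-1}J,\qquad\nabla g(\one)=\E X_1-M^\top\E X_0.
\end{equation}
Estimators are obtained by using empirical moments in these formulas.

\begin{theorem}\label{theo:rootK}
Assume (A\ref{A:cov}). The estimators of the detection probabilities $\pi_l$, of the mean abundances $\E N_0(\pi_l)$ and $\E N_1(\pi_l)$, and of the characteristic polynomial of $M$ are strongly consistent and jointly asymptotically Gaussian at rate $\sqrt K$. The same holds for the growth rate if it is a simple eigenvalue of $M$, and for $M$ and the immigration mean if $q=d$.
\end{theorem}

The results of this section are proved in Appendices \ref{app:consistent} and \ref{app:formula}. We make no claim of efficiency, and the variances may be large when $\Gamma_1$ or $\Pi$ is nearly singular.

\begin{remark}
The condition on $\Gamma_1$ involves only the observed process. For each $C\ne0$, $\det\Gamma_1$ is a polynomial in the first two moments of $\nu,f,g$, and it is not identically zero. Indeed, let each individual have at most one child. Choose $M$ symmetric and invertible, with small positive entries and with $C$ as a cyclic vector. Let Poisson immigration keep the coordinates of $X_i$ independent and Poisson of mean $1$. Then $\Cov(Y_i,Y_{i+l})=C^\top M^lC$ for $l\ge1$. Up to the order of its rows, $\Gamma_1=A^\top M^2A$ with $A=(C,MC,\dots,M^{d-1}C)$, which is invertible.
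\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{theo:horizon}}\label{app:horizon}

Set $D=d+\tilde d$ and $W(\bz)=(x(\bz),\tilde x(\bz))\in\R^D$. Let $r_k$ be the maximal rank of the Jacobian matrix of $W$ on $U_k$.

\begin{lemma}\label{lem:collapse}
If $k\ge1$ and $r_{k+1}\le r_k$, there is a nonempty open set $O\subset U_{k+1}$ such that $W(O)\subset W(U_k)$.
\end{lemma}

\begin{proof}
Put $\rho=r_k$. If $\rho=0$, then $W=\one$ on $U_k$ and on $U_{k+1}$, and there is nothing to prove. Otherwise, split the coordinates of $U_k$ as $(s,t)$ with $s\in\R^\rho$, and choose a point $(s^0,t^0)\in U_k$ and a coordinate projection $P:\R^D\to\R^\rho$, in such a way that $\partial_sPW(s^0,t^0)$ is invertible.

Write words of length $k+1$ as $(s,t,v)$, where $v$ is the last letter. The maps $W$ and $\partial_sW$ are continuous on $U_k\times(0,1]^p$, and $W(s,t,\one)=W(s,t)$. We apply the implicit function theorem with a continuous parameter. It gives balls $B$ around $PW(s^0,t^0)$ and $T$ around $t^0$, a number $\varepsilon>0$, and a continuous map $\sigma$ on $B\times T\times(1-\varepsilon,1]^p$, such that
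\[
(\sigma(y,t,v),t)\in U_k,\qquad PW(\sigma(y,t,v),t,v)=y,
\]
and $\partial_sPW$ is invertible at these points. On $\Omega=B\times T\times(1-\varepsilon,1)^p$, the map $(y,t,v)\mapsto(\sigma(y,t,v),t,v)$ is a local diffeomorphism. Its image $O$ is therefore open.

Let $G(y,t,v)=W(\sigma(y,t,v),t,v)$. On $\Omega$, the rank of $DG$ is at most $r_{k+1}\le\rho$. Since $PG=y$, the projection $P$ maps the image of $DG$ onto $\R^\rho$, so it is injective on that image. As $P\partial_vG=0$, we get $\partial_vG=0$ on $\Omega$. By continuity, $G(y,t,v)=G(y,t,\one)\in W(U_k)$.
\end{proof}

We have $W(z)=(c(z),\tilde c(z))$ on $U_1$, so $r_1\ge r$. If the sequence $r_1,\dots,r_{n+1}$ were strictly increasing, we would have $r_{n+1}\ge r+n=D+1$, which is impossible. Hence Lemma \ref{lem:collapse} applies for some $k\le n$.

Let $\Lambda=\Phi/\tilde\Phi$. By hypothesis, $\Lambda=1$ on words of length at most $n+1$. Take $\bz\in O$, and $\bz'\in U_k$ with $W(\bz')=W(\bz)$. For any word $\bu$, \eqref{def:xh} shows that $\Phi(\bu,\bz)/\Phi(\bz)$ is a function of $\bu$ and $x(\bz)$ only, whatever the length of $\bz$. The same is true in the second model. Therefore
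\[
\frac{\Lambda(\bu,\bz)}{\Lambda(\bz)}=\frac{\Lambda(\bu,\bz')}{\Lambda(\bz')}.
\]
Both denominators equal $1$, since $k+1\le n+1$. Suppose that $\Lambda=1$ on $U_{j+k}$ for some $j\ge1$. Then $\Lambda=1$ on the open set $U_j\times O$, hence on $U_{j+k+1}$ by analyticity. Induction on $j$ proves that the models are equivalent.

For the last statement, note that $r\ge1$ after exchanging the two models if necessary, unless $c=\tilde c=\one$. In that case both observed processes vanish.\qed

\subsection{Proof of Theorem \ref{theo:noise}}\label{app:noise}

Since $\Phi(\bz)=\E\prod_iQ_i(z_i)$, the law of $(Q_i)$ determines that of $(Y_i)$. Conversely, assume that the models are equivalent.

\emph{Step 1: logarithmic coordinates.} Let $\mathcal E=(-\infty,0]^{d+\tilde d}\times\R$, and set
\[
\omega(\bz)=\Bigl(\log x(\bz),\ \log\tilde x(\bz),\ \log\frac{h(\bz)}{\tilde h(\bz)}\Bigr)\in\mathcal E,\qquad
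\gamma(z)=\bigl(\log c(z),\ \log\tilde c(z),\ 0\bigr).
\]
The recursion \eqref{def:xh} becomes
\begin{equation}\label{eq:add}
\omega(z,\bz)=\gamma(z)+\Psi(\omega(\bz)),
\end{equation}
where
\[
\Psi(t,\tilde t,\beta)=\bigl(\log f(e^t),\ \log\tilde f(e^{\tilde t}),\ \beta+\log g(e^t)-\log\tilde g(e^{\tilde t})\bigr).
\]
By (A\ref{A:mean}), $\Psi:\mathcal E\to\mathcal E$ is $C^1$ up to the boundary. It fixes $0$, and $D\Psi(0)$ is block triangular with diagonal blocks $M$, $\tilde M$ and $1$. So $D\Psi$ is invertible near $0$. Put
\[
\Delta(t,\tilde t,\beta)=\log\nu(e^t)-\log\tilde\nu(e^{\tilde t})+\beta.
\]
By Lemma \ref{lem:pgf}, equivalence means that $\Delta(\omega(\bz))=0$ for all words, including those with letters equal to $\one$.

Let $\mathcal T$ be the linear span of $\{\gamma(z):z\in(0,1)^p\}$. If $\mathcal T=\{0\}$, then $Q_i=\tilde Q_i=1$ and we are done. Otherwise, we show that $\Delta$ still vanishes when the translations $\gamma(z)$ in \eqref{eq:add} are replaced by arbitrary small elements of $\mathcal T$.

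\emph{Step 2: the space $\mathcal T$ is tangent to the image of $\omega$.} Let $\rho$ be the largest rank of $D\omega$ over all the sets $U_k$, and fix a length $k$ at which it is attained. By analyticity, the points of rank $\rho$ form a dense open subset of $U_k$. Fix $n\ge0$. Choose such a point $\bz^0$ so close to $\one$ that $D\Psi$ is invertible at the iterates $\Psi^j(\omega(\bz^0))$, $0\le j\le n$. Define
\[
\omega_j(\bz)=\Psi^j(\omega(\bz))=\omega(\underbrace{\one,\dots,\one}_{j},\bz),\qquad0\le j\le n+1.
\]
These maps are analytic on $U_k$. By the chain rule, they have constant rank $\rho$ on a neighbourhood $O$ of $\bz^0$.

Let $1\le j\le n+1$. On $U_1\times U_k$, consider the map
\[
(z,\bz)\mapsto\gamma(z)+\omega_j(\bz)=\omega(z,\underbrace{\one,\dots,\one}_{j-1},\bz).
\]
Its Jacobian minors of order $\rho+1$ are limits of minors of $D\omega$ on $U_{j+k}$, so they vanish. For $\bz\in O$, the derivatives in $\bz$ already have rank $\rho$. Hence the image of $D\omega_j(\bz)$ contains all the partial derivatives of $\gamma$, at every $z\in U_1$. Modulo this subspace, $\gamma$ is thus constant, and it tends to $0$ as $z\to\one$. We conclude that
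\begin{equation}\label{eq:tangent}
\mathcal T\subset\operatorname{Im}D\omega_j(\bz)\qquad\text{for }\bz\in O,\ 1\le j\le n+1.
\end{equation}

\emph{Step 3: translations.} For $\tau\in\mathcal T$, consider on $O$ the vector field $D\omega_j(\bz)^+\tau$, where $^+$ denotes the Moore--Penrose inverse. It is smooth in $(\tau,\bz)$ because the rank is constant. By \eqref{eq:tangent}, $D\omega_j(\bz)$ maps it to $\tau$. Its flow at time one, $S_{j,\tau}(\bz)$, is defined and continuous for $(\tau,\bz)$ near $(0,\bz^0)$, and satisfies
\[
S_{j,0}(\bz)=\bz,\qquad\omega_j(S_{j,\tau}(\bz))=\tau+\omega_j(\bz)=\tau+\Psi(\omega_{j-1}(\bz)).
\]
Apply this for $j=1,\dots,n+1$ in turn. For small $\tau_0,\dots,\tau_n\in\mathcal T$ and $\bz$ near $\bz^0$, we get
\begin{equation}\label{eq:insert}
\tau_0+\Psi\Bigl(\tau_1+\Psi\bigl(\cdots\tau_n+\Psi(\omega(\bz))\cdots\bigr)\Bigr)
=\omega_{n+1}\bigl(S_{n+1,\tau_0}\circ\dots\circ S_{1,\tau_n}(\bz)\bigr).
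\end{equation}
The right side is the value of $\omega$ at a word. So $\Delta$ vanishes at the left side.

\emph{Step 4: conclusion.} Choose $z^1,\dots,z^q\in U_1$ such that $\gamma(z^1),\dots,\gamma(z^q)$ is a basis of $\mathcal T$. Set
\[
Z_i=\bigl(X_i\cdot\log c(z^l)\bigr)_{1\le l\le q}\in(-\infty,0]^q,
\]
and define $\tilde Z_i$ in the same way. Take $\tau_i=\sum_l\alpha_{il}\gamma(z^l)$ with small $\alpha_{il}>0$. The computation of Lemma \ref{lem:pgf} remains valid when the factor $z_i^{Y_i}$ is replaced by $e^{\alpha_i\cdot Z_i}$ and $c(z_i)$ by $\exp\sum_l\alpha_{il}\log c(z^l)$. The vanishing of $\Delta$ at the left side of \eqref{eq:insert} therefore says that
\[
\E\Bigl(\exp\Bigl\{\sum_{i=0}^n\alpha_i\cdot Z_i\Bigr\}\prod_{l=0}^{k-1}z_l^{Y_{n+1+l}}\Bigr)
\]
takes the same value in both models, for $(\alpha,\bz)$ in a nonempty open subset of $(0,\infty)^{q(n+1)}\times U_k$. Both expectations are analytic on this connected set, so they coincide on all of it. Letting $\bz\to\one$, we find that $-Z_{0:n}$ and $-\tilde Z_{0:n}$ have the same Laplace transform, hence the same law.

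Finally, write $\gamma(z)=\sum_l\eta_l(z)\gamma(z^l)$. Then $Q_i(z)=e^{\eta(z)\cdot Z_i}$ and $\tilde Q_i(z)=e^{\eta(z)\cdot\tilde Z_i}$, with the same function $\eta$. Since $n$ is arbitrary, $(Q_i)$ and $(\tilde Q_i)$ have the same law.\qed

\subsection{Proofs of Theorem \ref{theo:class} and Corollary \ref{cor:class}}\label{app:class}

Statement 3 implies statement 2 by Lemma \ref{lem:gauge}, and statement 2 implies statement 1. Assume statement 1.

For a history $y$ of positive probability, set $a_y(x)=\E(x^{X_i}\mid Y_{0:i}=y)$. By (A\ref{A:exp}), $a_y$, $x(\cdot)$ and $h(\cdot)$ are analytic near $\one$, in both models. Since $Y_i$ is a function of $X_i$, \eqref{eq:cond} shows that $a_y(x(\bz))h(\bz)$ is the conditional generating function of $(Y_i,Y_{i+1},\dots)$ given $Y_{0:i}=y$. Hence
\begin{equation}\label{eq:ay}
a_y(x(\bz))\,h(\bz)=\tilde a_y(\tilde x(\bz))\,\tilde h(\bz)
\end{equation}
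for $i\le k$ and words of length at most $m+2$. By analyticity, this holds in a full neighbourhood of $\one$.

By (a), there are histories $y^0,\dots,y^d$, each ending at a time at most $k$, whose conditional means $\nabla a_{y^j}(\one)$ are affinely independent. Set $H=(\log a_{y^j}-\log a_{y^0})_{1\le j\le d}$, and define $\tilde H$ with the same histories. Then $DH(\one)$ is invertible, and \eqref{eq:ay} gives
\begin{equation}\label{eq:H}
H(x(\bz))=\tilde H(\tilde x(\bz)).
\end{equation}
On words of length $m+1$, the Jacobian matrix of $x(\cdot)$ at $\one$ is $(C,MC,\dots,M^mC)$. By (b), $x(\cdot)$ is a submersion there, so it maps neighbourhoods of $\one$ onto neighbourhoods of $\one$. Differentiating \eqref{eq:H}, we see that $D\tilde H(\one)$ has rank $d$. Thus $\tilde d=d$ and $\tilde H$ is locally invertible. Define
\[
\phi=\tilde H^{-1}\circ H,\qquad\lambda=a_{y^0}/(\tilde a_{y^0}\circ\phi).
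\]
By \eqref{eq:H} and \eqref{eq:ay}, the relations \eqref{eq:star} hold for words of length at most $m+2$ near $\one$.

Any $x$ near $\one$ can be written $x=x(\bz)$, with $\bz$ of length $m+1$ and near $\one$. Multiplying the first letter of $\bz$ by $z$ multiplies $x(\bz)$ by $c(z)$ and $\tilde x(\bz)$ by $\tilde c(z)$, and leaves $h$ and $\tilde h$ unchanged. With \eqref{eq:star}, this gives \eqref{eq:equiv}. Applying \eqref{eq:star} to the word $(\one,\bz)$ gives
\[
\tilde f(\phi(x))=\phi(f(x)),\qquad\tilde g(\phi(x))\,\lambda(x)=\lambda(f(x))\,g(x).
\]
Lastly, $\Phi(\bz)=\tilde\Phi(\bz)$ reads $\nu(x)=\lambda(x)\,\tilde\nu(\phi(x))$. This proves \eqref{eq:conj}, and the theorem.

Part (i) of the corollary follows by differentiating $\tilde f\circ\phi=\phi\circ f$ at $\one$. For (ii), write $(s,w)=c(s)(\one,w)$ and apply \eqref{eq:equiv}. For (iii), note that \eqref{eq:ay} now holds for all histories, so that $a_y=\lambda\cdot(\tilde a_y\circ\phi)$ near $\one$. If $y$ ends with $0$, the population is then empty in both models. So $a_y=\tilde a_y=1$ and $\lambda=1$. If $y$ ends with a total count of one, $a_y$ and $\tilde a_y$ are linear forms. Choosing $d$ such histories with independent forms $a_y$, we obtain $Ax=\tilde A\phi(x)$ for square matrices $A$ and $\tilde A$, with $A$ invertible. Hence $\tilde A$ is invertible and $\phi(x)=\tilde A^{-1}Ax$.\qed

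\subsection{Proof of Theorem \ref{theo:consistent}}\label{app:consistent}

Endow the models with the topology of weak convergence of their distributions. On $\N^l$, weak convergence is equivalent to convergence in total variation, and to uniform convergence of the generating functions on $[0,1]^l$. By \eqref{def:xh}, the law of $Y_{0:n}$ is therefore continuous in $\theta$ for each $n$. Each $\Theta_R$ is compact: the moment bounds give tightness and pass to the limit by Fatou's lemma, and in case (II) $M$ is continuous on bounded sets of second moments, by uniform integrability.

We have $\E\|\hat P_K-P_{\theta_0}\|_2^2\le1/K$, and changing one observation changes the norm by at most $\sqrt2/K$. The bounded differences inequality gives
\[
\mathbb P\bigl(\|\hat P_K-P_{\theta_0}\|_2>K^{-1/2}+t\bigr)\le e^{-Kt^2}.
\]
By the Borel--Cantelli lemma, almost surely $\|\hat P_K-P_{\theta_0}\|_2\le K^{-1/3}$ for all large $K$. If $\theta_0\in\Theta_{R_0}$, then for such $K$ we have $\hat\theta_K\in\Theta_{R_0}$ and $\|P_{\hat\theta_K}-P_{\theta_0}\|_2\le2K^{-1/3}$. Every limit point of $(\hat\theta_K)$ thus agrees with $\theta_0$ up to $2d$, and is equivalent to $\theta_0$ by Theorem \ref{theo:horizon}. Under the additional hypotheses it is a relabelling of $\theta_0$, by Corollary \ref{cor:full}(ii). Both statements follow by compactness.\qed

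\subsection{Proofs of Proposition \ref{prop:formula} and Theorem \ref{theo:rootK}}\label{app:formula}

Random sums preserve moments, so all the $X_i$ and $Y_i$ have moments of order $2q+4$. By \eqref{eq:cond} with $i=d$,
\[
\Phi(\bu,z,\bw)=\E\bigl(\bu^{Y_{0:d-1}}\,x(z,\bw)^{X_d}\bigr)\,h(z,\bw).
\]
Therefore
\begin{equation}\label{eq:VH}
V(z,\bw)=H(x(z,\bw)),\qquad\text{where now }H(x)=\frac{\E(Y_{0:d-1}\,x^{X_d})}{\E(x^{X_d})}\text{ and }DH(\one)=J.
\end{equation}
These functions are $C^{q+1}$ up to the boundary of the cube. Identities between them thus pass to their Taylor polynomials, in which substitutions are formal.

The first derivatives of $V$ at $\one$ are the covariances of $Y_{0:d-1}$ with $Y_d,\dots,Y_{2d}$. With $A=(C,MC,\dots,M^{d-1}C)$, \eqref{eq:VH} gives $\Gamma_0=JA$ and $\Gamma_1=JMA$. This proves the first assertion.

For $1\le k\le q$, the coefficient of $\zeta^k$ in $V(1-\zeta,\bw(\zeta))$ is $\Gamma_1$ times the $k$th coefficient of $\bw$, plus a polynomial in its lower coefficients and in those of $V$. Hence $\bw(\zeta)$ exists and is unique, and its coefficients are rational functions of the moments, with powers of $\det\Gamma_1$ as denominators.

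We claim that $x(1-\zeta,\bw(\zeta))\equiv\one$. Otherwise the invertible matrix $J$ would map the lowest nonzero term of the difference to a nonzero term of $V(1-\zeta,\bw(\zeta))-V(\one)$, by \eqref{eq:VH}. Now \eqref{def:census} and \eqref{def:xh} give
\[
\partial_zx_j(z,\bw)=\frac{C_j}{1-C_j(1-z)}\,x_j(z,\bw).
\]
Consequently $\partial_zx(1-\zeta,\bw(\zeta))\equiv\sum_l\pi_l(1-\pi_l\zeta)^{-1}e_l$, and the chain rule in \eqref{eq:VH} yields \eqref{eq:poles}. In the same way, $\ell_i(z,\bw)=\log\E(x(z,\bw)^{X_i})+\log h(z,\bw)$, where $h(z,\bw)$ does not depend on $z$. The gradient of $\log\E(x^{X_i})$ at $\one$ is $\E X_i$, and \eqref{eq:abund} follows. This proves the proposition.

Let $\mu$ be the vector of the moments of $Y_{0:2d}$ of order at most $q+2$. The matrices inverted in \eqref{eq:prony} and \eqref{eq:Mu}, and in solving \eqref{eq:abund}, are invertible at the true value of $\mu$. The eigenvalues in \eqref{eq:prony} are real and simple, so they remain real and depend smoothly on $\mu$ nearby. The characteristic polynomial of $M$ is that of $\Gamma_1\Gamma_0^{-1}$. Since $M$ is nonnegative, the growth rate is its root of largest real part, and it is a smooth function of the coefficients when it is simple. Each estimator is thus a function of the empirical vector $\hat\mu_K$ that is smooth near $\mu$ and takes the true value at $\mu$. By (A\ref{A:cov}), $\hat\mu_K$ satisfies the strong law of large numbers and the central limit theorem. The delta method completes the proof.\qed

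\begin{thebibliography}{99}

\bibitem[Alexandrovich et al.(2016)]{AHL}
Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} {\bf 103}, 423--434.

\bibitem[Baldassarri et al.(2026)]{BMW}
Baldassarri, S., Mandjes, M. and Wang, J. (2026). Parameter inference for partially observed branching processes. arXiv:2607.08157.

\bibitem[Barker et al.(2018)]{Barker}
Barker, R. J., Schofield, M. R., Link, W. A. and Sauer, J. R. (2018). On the reliability of $N$-mixture models for count data. \emph{Biometrics} {\bf 74}, 369--377.

\bibitem[Blackwell and Koopmans(1957)]{BK}
Blackwell, D. and Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} {\bf 28}, 1011--1015.

\bibitem[Bracher(2019)]{Bracher}
Bracher, J. (2019). Comment on ``Under-reported data analysis with INAR-hidden Markov chains''. \emph{Stat. Med.} {\bf 38}, 893--898.

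\bibitem[Dail and Madsen(2011)]{DM}
Dail, D. and Madsen, L. (2011). Models for estimating abundance from repeated counts of an open metapopulation. \emph{Biometrics} {\bf 67}, 577--587.

\bibitem[Fern\'andez-Fontelo et al.(2016)]{FF}
Fern\'andez-Fontelo, A., Caba\~na, A., Puig, P. and Mori\~na, D. (2016). Under-reported data analysis with INAR-hidden Markov chains. \emph{Stat. Med.} {\bf 35}, 4875--4890.

\bibitem[Gassiat et al.(2016)]{GCR}
Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.} {\bf 26}, 61--71.

\bibitem[Gassiat et al.(2020)]{GLL}
Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} {\bf 21}.

\bibitem[Gilbert(1959)]{Gilbert}
Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} {\bf 30}, 688--697.

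\bibitem[Guttorp(1991)]{Guttorp}
Guttorp, P. (1991). \emph{Statistical Inference for Branching Processes}. Wiley, New York.

\bibitem[Jakubczyk and Sontag(1990)]{JS}
Jakubczyk, B. and Sontag, E. D. (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM J. Control Optim.} {\bf 28}, 1--33.

\bibitem[Lar\'edo et al.(2009)]{LDG}
Lar\'edo, C., David, O. and Garnier, A. (2009). Inference for partially observed multitype branching processes and ecological applications. arXiv:0902.4520.

\bibitem[Le Cam and Schwartz(1960)]{LS}
Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} {\bf 31}, 140--150.

\bibitem[Maaouia and Touati(2005)]{MT}
Maaouia, F. and Touati, A. (2005). Identification of multitype branching processes. \emph{Ann. Statist.} {\bf 33}, 2655--2694.

\bibitem[Pluntz et al.(2018)]{Pluntz}
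Pluntz, M., Le Coz, S., Peyrard, N., Pradel, R., Choquet, R. and Cheptou, P.-O. (2018). A general method for estimating seed dormancy and colonisation in annual plants from the observation of existing flora. \emph{Ecol. Lett.} {\bf 21}, 1311--1318.

\bibitem[Royle(2004)]{Royle}
Royle, J. A. (2004). $N$-mixture models for estimating population size from spatially replicated counts. \emph{Biometrics} {\bf 60}, 108--115.

\bibitem[Sontag(1979)]{Sontag}
Sontag, E. D. (1979). \emph{Polynomial Response Maps}. Springer, Berlin.

\bibitem[Sussmann(1977)]{Sussmann}
Sussmann, H. J. (1977). Existence and uniqueness of minimal realizations of nonlinear systems. \emph{Math. Systems Theory} {\bf 10}, 263--284.

\bibitem[Vajda et al.(1989)]{VGR}
Vajda, S., Godfrey, K. R. and Rabitz, H. (1989). Similarity transformation approach to identifiability analysis of nonlinear compartmental models. \emph{Math. Biosci.} {\bf 93}, 217--248.

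\bibitem[Winner et al.(2017)]{WSS}
Winner, K., Sujono, D. and Sheldon, D. (2017). Exact inference for integer latent-variable models. In \emph{Proceedings of the 34th International Conference on Machine Learning}.

\end{thebibliography}

\end{document}
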